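# Market-Price Learning Against Several Rivals: A Sharp Logarithmic Limit for the Gaussian-Copula Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder sees the market price only in the auctions it wins. Anonymous (2026) corrects this censoring at the root-$n$ rate by placing a Gaussian copula on the bid and the price. The price, however, is the largest of several rival bids. We ask how much of the guarantee survives when the Gaussian copula is placed on the bids themselves.

We work on a fixed grid and let the truth be a full-support, positively dependent law of the original model. At a censored price with at least three bid values at or above it, the lower endpoint of every confidence interval valid for Gaussian bids falls at least $(c+o(1))/\sqrt{\log n}$ below the true CDF, with limiting probability at least the confidence level. The constant $c$ is explicit. Two rivals suffice for this bound, and one interval attains it for any number of rivals. The upper endpoint of that interval keeps the root-$n$ rate, as a consequence of Ehrhard's inequality. Fixed-bid records below the target price improve only the constant.

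The direction of the naive bias does not survive either. When the bids are affiliated but asymmetric, we give the sharp bound on how far the product-limit can *overstate* the price CDF. The overstatement can be arbitrarily close to one.

## 1 Introduction

A platform that bids in advertising auctions needs the distribution of the highest competing bid. Its log contains its own bid $B$ in every auction, and the price $Z$ when $Z\le B$. Since all bidders react to the same impression, the censoring depends on the price.

Anonymous (2026) treats this problem with two assumptions on the pair $(Z,B)$. If the pair is affiliated, the product-limit understates the price CDF. If the pair has a Gaussian copula, the CDF is identified through the largest bid and, under regularity conditions, estimated at the root-$n$ rate. That paper also proposes two checks of the copula, one from the win cells and one from auctions held at a fixed bid.

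An auction model starts from the bidders, and the price is a derived quantity. The natural way to strengthen these results is therefore to impose the same assumptions on the vector of bids. With one rival nothing changes. We determine how far the results extend with more than one.

We first ask what Gaussian bids identify. Ehrhard's inequality shows that the probit of the conditional price CDF is concave in the normal score of the bid. The original model is the linear case, so its correction, fitted at one price, is an upper bound (Proposition 1).

Now take a full-support, positively dependent law of the original model with at least three bid values. A Gaussian market with exactly the same log has the same price CDF through the largest bid (Corollary 1). A market whose log is within $\delta$ can differ by order $1/\sqrt{\log(1/\delta)}$, and by no more (Theorem 1).

Our main result turns this into a limit on inference. At such a law, intervals valid for Gaussian bids shrink at the rate $1/\sqrt{\log n}$ at best, and this rate is attained. We find the exact constant when at least three bid values reach the target price (Theorem 2). No specification test detects the markets that force the bound. Adding affiliation does not restore a polynomial rate at the largest bid (Proposition 2).

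We then turn to the naive estimator. For affiliated bids, its limit $F^\#$ satisfies
$$1-F^\#(k)\ \ge\ (1-F(k))\,\mathbb P(B\ge k)^{F(k)},$$
and two rivals make this sharp over all grids (Theorem 3). At the 90th percentile of the bids, a true CDF value of $0.40$ can be reported as $0.76$.

## 2 Problem setup and theory

**Notation.** A *market* is a law of bids $(B,B_1,\dots,B_m)$ on the grid $[K]=\{1,\dots,K\}$, with price $Z=\max_i B_i$. We write $F_Q$ for the price CDF in market $Q$. The bid $B$ has CDF $G$, pmf $g$, and smallest and largest support points $b_0$ and $b_{\max}$. The standard normal CDF, density and law are $\Phi$, $\varphi$ and $\nu$.

**Gaussian markets.** A market is *Gaussian* if its bids have a Gaussian copula. That is, $B=s_0(Y)$ and $B_i=s_i(Y_i)$ for nondecreasing maps $s_i$ and jointly normal scores $(Y,Y_1,\dots,Y_m)$ with standard margins.

Let $\mathcal G$ contain all Gaussian markets, with any number of rivals and any correlation matrix. Let $\mathcal G_2^+$ contain those with two rivals and a nonsingular correlation matrix with positive entries. The Gaussian model of Anonymous (2026), without features, is the case $m=1$. Every market arises from truthful bidding in a second-price auction with private values.

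**Records.** The bidder observes $n$ independent records $(B,W,WZ)$ with $W=\mathbf 1\{Z\le B\}$. We also allow fixed-bid records. Each auction is marked independently with known probability $\varepsilon\in[0,1)$, and a marked auction uses a fixed bid $t\ge b_0$. When $\varepsilon=0$ we set $t=b_0$. Write $Q^o$ for the law of one record, including its mark, and $d(Q,P)=\mathrm{TV}(Q^o,P^o)$.

**The reference law.** Our local results are stated at a market $P$, with price CDF $F$, at which the original correction is well specified.

> **(A)** $P$ is a one-rival Gaussian market with correlation $\rho\in(0,1)$. Every price has positive probability, the bid takes at least three values, and $b_{\max}<K$.

The grid, the design $(\varepsilon,t)$ and $P$ stay fixed in all limits involving $P$. For $t<k\le b_{\max}$, let $N_k$ be the number of bid values at or above $k$. Put
$$x_z=\Phi^{-1}(F(z)),\qquad y_k=\Phi^{-1}(G(k-1)),\qquad u_k=\frac{y_k-\rho x_k}{\sqrt{1-\rho^2}},$$
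and define
$$c_k=(x_k-x_t)\,\varphi(x_k)\,\big[u_k\Phi(u_k)+\varphi(u_k)\big]>0. \tag{1}$$

### 2.1 What Gaussian bids can and cannot identify

Call a Gaussian market *regular* if its correlation matrix is nonsingular and every rival bids both $1$ and $K$ with positive probability.

**Proposition 1 (Concavity and a one-sided correction).** *Let $Q\in\mathcal G$.*

*(i) If $Q$ is regular, then for each $z<K$ the function $\psi_z(y)=\Phi^{-1}\big(Q(Z\le z\mid Y=y)\big)$ is finite and concave.*

*(ii) Split the bids at or above $k$ into a lower and an upper group, each of positive probability. Let $P'$ be a one-rival Gaussian market with the same bid margin, correlation in $(-1,1)$ and $0<F_{P'}(k)<1$. If $P'$ reproduces $Q(Z\le k,\ B\in\text{group})$ for both groups, then $F_Q(k)\le F_{P'}(k)$.*

The log reveals averages of $\Phi(\psi_k)$ only over bids that reach $k$. The correction extends a fitted line to the lower bids, where a concave function lies below that line.

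To measure how far below it can lie, define
$$\omega_k^{\pm}(\delta)=\sup\big\{\pm(F_Q(k)-F(k)) : Q\in\mathcal G,\ d(Q,P)\le\delta\big\}.$$

**Theorem 1 (Sharp stability).** *Assume (A) and let $t<k\le b_{\max}$. The following hold as $\delta\to0$.*

*(i) Both $\omega_k^+(\delta)$ and $\omega_k^-(\delta)$ are $O(1/\sqrt{\log(1/\delta)})$. Moreover,*
$$\omega_k^-(\delta)\ \ge\ \frac{c_k+o(1)}{\sqrt{2\log(1/\delta)}}, \tag{2}$$
*even if $Q$ is restricted to markets in $\mathcal G_2^+$ with bid margin $G$.*

*(ii) If $N_k\ge2$, then $\omega_k^+(\delta)=\Theta(\delta)$.*

*(iii) If $N_k\ge3$, then (2) holds with equality.*

The logarithm comes from the only price levels that low bids reveal. The log determines $\psi_t$ approximately for scores up to order $\sqrt{\log(1/\delta)}$. The curve $\psi_k$ must stay above $\psi_t$ over that range, so concavity limits its change of slope to the reciprocal of the range.

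**Corollary 1 (Identification at an exact fit and its failure nearby).** *Assume (A). Every $Q\in\mathcal G$ with $Q^o=P^o$ has $F_Q(k)=F(k)$ for all $k\le b_{\max}$. However, for $t<k\le b_{\max}$ and small $\delta$, there are two markets with the same record law, within $\delta$ of $P^o$, whose price CDFs at $k$ differ by at least $(c_k+o(1))/\sqrt{2\log(1/\delta)}$. Both are Gaussian, with two rivals and a singular correlation matrix.*

### 2.2 What a confidence interval can guarantee

Fix $\alpha\in(0,1)$. An interval $[L_n,U_n]$ is *honest* over a class of markets if it contains $F_Q(k)$ with probability at least $1-\alpha$ under every $Q$ in the class.

**Theorem 2 (The logarithmic limit).** *Assume (A) and let $t<k\le b_{\max}$.*

*(i) There are markets $Q_n\in\mathcal G_2^+$ with*
$$\mathrm{TV}\big((Q_n^o)^{\otimes n},(P^o)^{\otimes n}\big)\to0,\qquad F(k)-F_{Q_n}(k)\ge\frac{c_k+o(1)}{\sqrt{\log n}}.$$
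*Hence every interval honest over $\mathcal G_2^+$ satisfies, for each $c<c_k$,*
$$\liminf_{n\to\infty}P\Big(L_n\le F(k)-\frac{c}{\sqrt{\log n}}\Big)\ge1-\alpha .$$

*(ii) There is an interval, constructed without knowledge of $P$, that is honest over $\mathcal G$ at every $n$ and has length $O_P(1/\sqrt{\log n})$ under $P$. It satisfies*
$$U_n\le F(k)+O_P(n^{-1/2})\ \text{ if } N_k\ge2,\qquad L_n\ge F(k)-\frac{c_k+o_P(1)}{\sqrt{\log n}}\ \text{ if } N_k\ge3 .$$

The cost is paid at $P$ itself, where the original model is true. A root-$n$ interval, such as the sandwich interval of Anonymous (2026), has coverage tending to zero along $Q_n$. Any test of the copula has asymptotically the same rejection probability under $Q_n$ as under $P$.

When $N_k\ge3$, guarding against two rivals costs as much, to first order, as guarding against any number. Fixed-bid records enter (1) only through $x_k-x_t$. Raising $t$ lowers the constant, while the size of a positive marked share does not affect it.

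The markets $Q_n$ have positively correlated scores but are not affiliated. A logarithmic obstruction remains when affiliation is imposed as well.

**Proposition 2 (Affiliated Gaussian bids).** *Assume (A) and $t<b_{\max}$. There are $c>0$ and markets $Q_n\in\mathcal G_2^+$ with affiliated bids such that $\mathrm{TV}((Q_n^o)^{\otimes n},(P^o)^{\otimes n})\to0$ and, for large $n$,*
$$F(b_{\max})-F_{Q_n}(b_{\max})\ge c/\log n.$$

### 2.3 The direction of the naive bias

In this subsection $F$ is the price CDF of an arbitrary market. The population product-limit is
$$F^\#(k)=1-\prod_{j\le k}\big(1-\mathbb P(Z=j\mid Z\ge j,\ B\ge j)\big).$$
Anonymous (2026, Proposition 2) shows that $F^\#\le F$ when the pair $(Z,B)$ is affiliated. Milgrom & Weber (1982) derive affiliation of the pair from that of the bids when the rivals are symmetric. Without symmetry, the following bound takes its place.

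**Theorem 3 (Sharp overstatement).** *Suppose $(B,B_1,\dots,B_m)$ is affiliated, $p=\mathbb P(B\ge k)>0$ and $F(k)<1$. Then*
$$F^\#(k)-F(k)\ \le\ (1-F(k))\big(1-p^{F(k)}\big).$$
*For every value of $(F(k),p)$ in $(0,1)^2$, the bound is approached on growing grids by two-rival markets that are both affiliated and Gaussian. In particular, the supremum of the overstatement is one.*

In the extreme market, one rival follows the bidder and the other bids high at random. Losses then hide very high prices, while the product-limit moves their mass onto the prices won at higher bids.

## 3 The two-rival construction

Write $\sigma=\sqrt{1-\rho^2}$, $\beta=\rho/\sigma$ and $a_z=x_z/\sigma$. Let $Y$ and $\xi$ be independent standard normals, and put $S=\xi+\beta Y$. Under $P$, the price is at most $z$ exactly when $S\le a_z$. Its conditional probit is the line
$$\lambda_z(y)=a_z-\beta y .$$

For $0<\eta<\beta$, add a rival whose signal $S'=\xi+(\beta-\eta)Y$ weights the same two inputs slightly differently. This rival bids $k+1$ on the event
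$$E=\{S'>a_k-\eta y_k\}=\{S>a_k-\eta(y_k-Y)\},$$
and bids $1$ otherwise. Call the resulting Gaussian market $Q_\eta$. Its conditional probit at price $k$ is
$$\lambda_k(y)-\eta\,(y_k-y)_+ . \tag{3}$$

The kink sits exactly where the bid stops reaching $k$. The new rival therefore lowers $F(k)$ by order $\eta$, almost entirely on auctions that were already lost. Appendix A.2 shows that it changes a record with probability only $\exp(-\Omega(\eta^{-2}))$.

## 4 Related work

The closest work is Anonymous (2026), from which we take the setting, the Gaussian correction and the fixed-bid design. Its minimax floor concerns unrestricted dependence. Our bounds concern a class in which the truth remains point identified.

The same observation scheme appears in semi-competing risks (Fine et al., 2001). Copula corrections for dependent censoring fix the copula of the event and censoring variables (Zheng & Klein, 1995), a parametric family (Czado & Van Keilegom, 2023), or an Archimedean structure with an excluded covariate (Tedesco, 2026). Cherapanamjeri et al. (2022) estimate asymmetric bid distributions under independence. We know of no earlier rate for a censored maximum whose components have an unknown Gaussian copula.

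The concavity in Proposition 1(i) is a direct application of Ehrhard (1983). Borell (2003) extends that inequality to Borel sets, and Shenfeld & van Handel (2018) settle its equality cases. The two-equation fit in part (ii) parallels the local Gaussian selection model of Chernozhukov et al. (2018). Bounding unobserved outcomes by concavity follows Manski (1997).

Our use of extreme scores is related to identification at infinity, which is known to produce slow rates (Chamberlain, 1986; Khan & Tamer, 2010). Here the extreme scores are never observed individually, since they lie inside one bid cell. The passage from a modulus of continuity to a statistical bound follows Donoho & Liu (1991). Evaluating honest intervals at a fixed law follows Cai et al. (2013).

It is known that asymmetry complicates arguments based on affiliation (see Reny & Zamir, 2004). The contribution of Theorem 3 is the sharp size of its effect on the product-limit.

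## 5 Discussion

None of these results contradicts Anonymous (2026), whose hypotheses concern the pair $(Z,B)$. They show that those hypotheses cannot simply be moved to the bids. With Gaussian bids, the correction at a price still supplies an upper bound, while the lower bound converges logarithmically.

The choice of family matters. An Archimedean copula on all the bids satisfies $C(v_1,\dots,v_m,v)=C(C(v_1,\dots,v_m),v)$, so the pair inherits the family whatever the rivals' margins. The Gaussian family has no such closure.

Our results are asymptotic and use no features. The two rival scores in the construction have correlation tending to one, so restrictions on the correlation matrix could permit faster rates. The interval of Theorem 2 is a projection, and we give no efficient algorithm for it. We also leave open the exact constants at the two largest bid values and the optimal rate for affiliated Gaussian bids.

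## A Proofs

Constants may depend on the reference law, the design, and an auxiliary number $\zeta$ when one is fixed. They never depend on $Q$ or its number of rivals.

### A.1 Concavity

**Regular approximation.** In any Gaussian market, replace each rival score by $\sqrt{1-s^2}\,Y_i+s\,e_i$, with independent standard normals $e_i$. Also redefine $s_i$ to equal $1$ below $-1/s$ and $K$ above $1/s$.

The new market is regular and has the same bid $B$. Positive correlations stay positive. Since each $s_i$ has finitely many jumps, all bids agree with the original ones with probability tending to one as $s\to0$.

**Lemma A.1 (Matching a line on intervals).** *Fix an affine function $\lambda$ and finitely many disjoint intervals of positive length, possibly unbounded. Let $\psi:\mathbb R\to\mathbb R$ be concave, with*
$$\Big|\int_I[\Phi(\psi)-\Phi(\lambda)]\,d\nu\Big|\le\delta$$
*on each of these intervals $I$. There are $C,\delta_0>0$, not depending on $\psi$, such that the following hold for $\delta\le\delta_0$.*

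*(a) Let $I$ lie to the left of $I'$. Then $\psi(y)\le\lambda(y)+C\delta(1+|y|)$ to the left of $I$ and to the right of $I'$. Between them, $\psi(y)\ge\lambda(y)-C\delta(1+|y|)$.*

*(b) If there are at least three intervals, the integral of $|\Phi(\psi)-\Phi(\lambda)|$ against $\nu$ over their union is at most $C\delta$.*

*Proof.* Consider the continuously differentiable map
$$(h_0,h_1)\mapsto\Big(\int_I\Phi(\lambda+h_0+h_1y)\,d\nu,\ \int_{I'}\Phi(\lambda+h_0+h_1y)\,d\nu\Big).$$
Let $d\mu=\varphi(\lambda)\,d\nu$. The Jacobian determinant at zero is $\mu(I)\mu(I')$ times the difference between the $\mu$-means of $y$ on $I'$ and on $I$. It is therefore positive.

By the inverse function theorem, there are $h_0,h_1=O(\delta)$ such that $\Phi(\lambda+h_0+h_1y)$ has the same integrals as $\Phi(\psi)$ on both intervals. The concave function $\psi-\lambda-h_0-h_1y$ then has a zero in the interior of each. It is nonnegative between these zeros and nonpositive outside them. This proves (a).

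With at least three intervals, each lies to the left of, to the right of, or between two others. Since $\Phi$ is Lipschitz, (a) shows that either the positive or the negative part of $\Phi(\psi)-\Phi(\lambda)$ has integral $O(\delta)$ on it. The signed integral is $O(\delta)$, so the other part is too. □

**Proof of Proposition 1.** Ehrhard's inequality states that, for convex sets $A,A'\subset\mathbb R^m$ whose standard Gaussian measures $\nu_m$ lie in $(0,1)$, and for $\theta\in[0,1]$,
$$\Phi^{-1}\big(\nu_m(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\nu_m(A))+(1-\theta)\,\Phi^{-1}(\nu_m(A')).$$

Write $Y_i=r_iY+\langle v_i,X\rangle$, with $X$ standard normal in $\mathbb R^m$ and independent of $Y$. The event $\{Z\le z\}$ is an intersection of half-spaces in $(Y,X)$. Its sections $A_y$ are convex and satisfy
$$\theta A_y+(1-\theta)A_{y'}\subset A_{\theta y+(1-\theta)y'}.$$
Regularity gives $0<\nu_m(A_y)<1$, and (i) follows.

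For (ii), the two groups correspond to two intervals of scores whose union is the event $\{B\ge k\}$. Apply Lemma A.1(a) to regular approximations of $Q$, with $\lambda$ the conditional probit of $P'$ at $k$. Integrating to the left of the two intervals and passing to the limit gives
$$Q(Z\le k,B<k)\le P'(Z\le k,B<k).$$
The probabilities on $\{B\ge k\}$ agree by assumption. □

### A.2 Stability

Throughout, put
$$\Lambda=\sqrt{2\log(1/\delta)},\qquad \Delta=a_k-a_t,\qquad J=\int_{-\infty}^{y_k}(y_k-y)\,\varphi(\lambda_k(y))\,d\nu(y).$$
The identity $\varphi(\lambda_k(y))\varphi(y)=\varphi(x_k)\varphi((y-\rho x_k)/\sigma)$ gives $J=\sigma^2\varphi(x_k)[u_k\Phi(u_k)+\varphi(u_k)]$. Hence
$$c_k=\Delta J/\sigma. \tag{4}$$
We also use $1+\beta^2=\sigma^{-2}$.

**Proof of the lower bound (2).** Couple $P$ and $Q_\eta$ as in Section 3, and let $Z$ denote the price under $P$. By (3) and Taylor's theorem,
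$$F(k)-F_{Q_\eta}(k)=\eta J+O(\eta^2). \tag{5}$$

The new rival changes the price only on $E\cap\{S\le a_k\}$. On that event $Y<y_k$, so $B<k$. Since also $t<k$, the new price $k+1$ is lost whether or not the auction is marked. The record therefore changes only if the auction was won under $P$.

A marked win has $Z\le t$. An unmarked win on this event has $Z\le k-1$, which together with $E$ gives
$$Y<y_k-(a_k-a_{k-1})/\eta.$$
For small $\eta$ this forces $B=b_0$, and again $Z\le t$. Thus records differ only on $E\cap\{S\le a_t\}$.

Put $T_\eta=\Delta/\eta-y_k$. On the last event, $Y<-T_\eta$ and $\xi>a_k-\eta y_k+(\beta-\eta)T_\eta$. Independence and the normal tail bound give
$$d(Q_\eta,P)\le\exp\Big(-(1+o(1))\frac{\Delta^2}{2\sigma^2\eta^2}\Big).$$

Fix $\zeta\in(0,1)$ and take $\eta=(1-\zeta)\Delta/(\sigma\Lambda)$. Then $d(Q_\eta,P)=o(\delta)$. By (4) and (5), the gap at $k$ is $((1-\zeta)c_k+o(1))/\Lambda$.

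All correlations among $Y,S,S'$ are positive. A regular approximation therefore lies in $\mathcal G_2^+$, and we choose one that changes the law of the bids by at most $\delta/2$. Letting $\zeta\to0$ proves (2). □

**Reduction for the upper bounds.** Let $d(Q,P)\le\delta$. By regular approximation, at the cost of doubling $\delta$, we may assume that $Q$ is regular. Say that price $z$ is *matched* on an interval $I$ if
$$\int_I[\Phi(\psi_z)-\Phi(\lambda_z)]\,d\nu=O(\delta).$$

For each support point $b$ of $G$, let $I_b=(\Phi^{-1}(G(b-1)),\Phi^{-1}(G(b))]$. The bid CDFs of $Q$ and $P$ differ by $O(\delta)$. The score interval of bid $b$ under $Q$ thus differs from $I_b$ by a set of $\nu$-measure $O(\delta)$.

The event $\{Z\le z,B=b\}$ is recorded on unmarked auctions whenever $z\le b$. Therefore
$$\text{price } z \text{ is matched on } I_b \text{ for every support point } b\ge z. \tag{6}$$
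The intervals $I_b$ with $b\ge k$ partition $(y_k,\infty)$.

**Lemma A.2 (Reach of an observed price).** *Suppose $\int|\Phi(\psi_z)-\Phi(\lambda_z)|\,d\nu=O(\delta)$. Fix $\zeta\in(0,1)$ and set $T=(1-\zeta)\sigma\Lambda$. For small $\delta$, each of $[-T-1,-T]$ and $[T,T+1]$ contains a point where $\psi_z\ge\lambda_z-\zeta$.*

*Proof.* If one interval contains no such point, its contribution to the integral is at least
$$\zeta\,\varphi(\beta T+C)\,\varphi(T+1)=\exp\Big(-\frac{T^2}{2\sigma^2}-O(T)\Big)=\delta^{(1-\zeta)^2+o(1)}.$$
This is not $O(\delta)$. □

In the next three proofs, $D=\psi_k-\lambda_k$. This function is concave.

**Proof of the upper bounds in Theorem 1(i).** Price $b_0$ is matched on every $I_b$, and there are at least three such intervals. Lemma A.1(b) lets us apply Lemma A.2 with $z=b_0$ and $\zeta=1/2$.

Put $A=a_k-a_{b_0}+1$. Since $\psi_k\ge\psi_{b_0}$, the function $D+A$ is nonnegative at the two resulting points, and hence on $[-T,T]$. Concavity and nonnegativity give
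$$|D(y)-D(0)|\le(D(0)+A)\,|y|/T,\qquad |y|\le T. \tag{7}$$

If $D(0)\ge A+2$, then (7) gives $D\ge1$ on $[-T/2,T/2]$. For small $\delta$, this contradicts the matching of price $k$ on $I_{b_{\max}}$. Thus $|D(0)|\le A+2$. For any interval $I$, (7) now yields
$$\int_I[\Phi(\psi_k)-\Phi(\lambda_k)]\,d\nu=\int_I[\Phi(\lambda_k+D(0))-\Phi(\lambda_k)]\,d\nu+O(1/T).$$

Take $I=I_{b_{\max}}$. The left side is $O(\delta)$. The integral on the right vanishes at $D(0)=0$, and its derivative in $D(0)$ is bounded away from zero on $[-A-2,A+2]$. Hence $D(0)=O(1/T)$. Taking $I=\mathbb R$ gives $|F_Q(k)-F(k)|=O(1/T)$. □

**Proof of Theorem 1(ii).** Since $N_k\ge2$, (6) and Lemma A.1(a) give $D(y)\le C\delta(1+|y|)$ for $y\le y_k$. Integrating there, and using (6) on $(y_k,\infty)$, gives $F_Q(k)-F(k)\le C'\delta$.

Conversely, raise the threshold $a_k$ in $P$ until $F(k)$ has increased by $\delta$. For small $\delta$ this is a one-rival Gaussian market, and the price changes with probability $\delta$. Thus $\omega_k^+(\delta)\ge\delta$. □

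**Proof of Theorem 1(iii).** Fix $\zeta\in(0,1)$ and let $T=(1-\zeta)\sigma\Lambda$.

*Step 1: a point in the tail.* We have $F_Q(t)-F(t)=O(\delta)$, from the marked records if $\varepsilon>0$ and from (6) if $\varepsilon=0$. Price $t$ is matched on each $I_b$ with $b\ge k$, so it is also matched on $(-\infty,y_k]$.

Lemmas A.1(b) and A.2 give $y'\in[-T-1,-T]$ with $\psi_t(y')\ge\lambda_t(y')-\zeta$. Since $\psi_k\ge\psi_t$,
$$D(y')\ge-(\Delta+\zeta).$$

*Step 2: a point near $y_k$.* Since $N_k\ge3$, Lemma A.1(b) gives
$$\int_{y_k}^\infty|\Phi(\psi_k)-\Phi(\lambda_k)|\,d\nu=O(\delta).$$
For small $\delta$, some $y''\in[y_k,y_k+\zeta]$ therefore has $D(y'')\ge-\sqrt\delta$. Otherwise that interval alone would contribute at least a constant times $\sqrt\delta$.

*Step 3: the chord.* Concavity between $y'$ and $y''$ gives
$$D(y)\ge-\frac{\Delta+\zeta}{T+y_k}\,(y_k+\zeta-y)-\sqrt\delta,\qquad -T\le y\le y_k .$$
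Split the integral of $\Phi(\lambda_k)-\Phi(\psi_k)$ at $-T$ and $y_k$. Using this bound and Taylor's theorem on the middle piece,
$$F(k)-F_Q(k)\le\Phi(-T)+\frac{(\Delta+\zeta)(J+\zeta)}{T+y_k}+O(T^{-2}+\sqrt\delta).$$
Consequently,
$$\limsup_{\delta\to0}\Lambda\,\omega_k^-(\delta)\le\frac{(\Delta+\zeta)(J+\zeta)}{(1-\zeta)\sigma}.$$
Let $\zeta\to0$ and use (4). □

**Proof of Corollary 1.** For $k\le t$, the record law determines $F(k)$ directly. For $t<k\le b_{\max}$, the first claim follows from Theorem 1(i) as $\delta\to0$.

For the second claim, let $Q'_\eta$ be $Q_\eta$ with the second rival bidding $k$ instead of $k+1$ on $E$. Then $F_{Q'_\eta}(k)=F(k)$. The prices in these two markets differ only on $E\cap\{S\le a_k\}$. There the submitted bid is below $k$, so both auctions are lost. The record laws coincide, and (5) gives the gap for the values of $\eta$ chosen above. □

### A.3 Inference

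**Proof of Theorem 2(i).** Suppose $Q$ has bid margin $G$. By (A), every record possible under $Q$ has positive probability under $P$. Thus $\chi^2(Q^o\|P^o)\le C\,d(Q,P)^2$, and
$$\mathrm{TV}\big((Q^o)^{\otimes n},(P^o)^{\otimes n}\big)\le\tfrac12\sqrt{\big(1+C\,d(Q,P)^2\big)^n-1}. \tag{8}$$

Take $Q_n$ from Theorem 1(i) with $\delta_n=1/(\sqrt n\log n)$. Then (8) tends to zero, and $2\log(1/\delta_n)\sim\log n$. An honest interval has $L_n\le F_{Q_n}(k)$ with $Q_n$-probability at least $1-\alpha$. The same event has $P$-probability at least $1-\alpha-o(1)$. □

**Proof of Theorem 2(ii).** Let $\hat P$ be the empirical law of the records, which take at most $M=2K(K+1)$ values. Put $r_n=\sqrt{M/n}/(2\alpha)$ and
$$\mathcal C_n=\Big\{Q\in\mathcal G:\ \mathrm{TV}(Q^o,\hat P)\le r_n+\inf_{R\in\mathcal G}\mathrm{TV}(R^o,\hat P)\Big\}.$$
Let $L_n$ and $U_n$ be the infimum and supremum of $F_Q(k)$ over this nonempty set.

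Under any $Q\in\mathcal G$, Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(Q^o,\hat P)\le\frac12\sqrt{M/n}$. By Markov's inequality, $Q\in\mathcal C_n$ with probability at least $1-\alpha$. The interval is therefore honest.

Under $P$, every $Q\in\mathcal C_n$ satisfies $d(Q,P)\le\hat\delta_n$, where $\hat\delta_n=r_n+2\,\mathrm{TV}(P^o,\hat P)$. Hence
$$F(k)-\omega_k^-(\hat\delta_n)\le L_n\le U_n\le F(k)+\omega_k^+(\hat\delta_n).$$
Since $r_n\le\hat\delta_n=O_P(n^{-1/2})$, Theorem 1 gives all three bounds. □

**Proof of Proposition 2.** Let $k=b_{\max}$ and $V=\sigma S$. Put $V'=(V+se)/\sqrt{1+s^2}$ for an independent standard normal $e$ and a small $s>0$.

The density of $(Y,V,V')$ is a product of totally positive normal kernels in $(Y,V)$ and $(V,V')$. These scores are therefore affiliated, as are nondecreasing functions of them (Milgrom & Weber, 1982, Theorem 3). Their correlation matrix is nonsingular with positive entries.

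Let the first rival bid $\min(Z,k)$, where $Z$ is the price under $P$. Let the second bid $K$ if $V'>x'$ and $1$ otherwise. Choose $x'$ so that
$$\mathbb P(V'\le x',\,Y>y_k)=\mathbb P(V\le x_k,\,Y>y_k). \tag{9}$$

The left side has positive derivative in $x'$. Its derivative in the correlation of $V'$ and $Y$ is minus the bivariate normal density at $(x',y_k)$ (Plackett, 1954). That correlation equals $\rho/\sqrt{1+s^2}$. The implicit function theorem gives $x'=x_k-c_1s^2+o(s^2)$ with $c_1>0$. The new CDF at $k$ is $\Phi(x')$, which lies below $F(k)$ by order $s^2$.

By (9), the probability of winning with bid $k$ is unchanged. For $z<k$, the event that the price is at most $z$ changes only if $V\le x_{k-1}$ and $V'>x'$. For small $s$ this requires $se>(x_k-x_{k-1})/2$.

These probabilities and the bid margin determine the record law linearly. Hence $d(Q,P)\le C\exp(-c_2/s^2)$ for some $c_2>0$. Take $s^2=c_2/\log n$ and apply (8). □

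### A.4 Naive bias

**Proof of Theorem 3.** For affiliated variables, the conditional mean of a nondecreasing function given one coordinate is nondecreasing in that coordinate (Milgrom & Weber, 1982, Theorem 5). Thus $w_b=\mathbb P(Z\le k\mid B=b)$ is nonincreasing on the bid support.

Define $w(v)=w_b$ for $G(b-1)<v\le G(b)$. Then
$$\int_0^1w(v)\,dv=F(k),\qquad \bar w:=\frac1p\int_{1-p}^1w(v)\,dv\le F(k)<1.$$
In particular, $\mathbb P(Z>k,B\ge k)=p(1-\bar w)>0$, so all hazards through $k$ are defined.

Regrouping the factors of the product-limit gives
$$1-F^\#(k)=p(1-\bar w)\prod_{j<k}\Big(1+\frac{\mathbb P(Z>j,\,B=j)}{\mathbb P(Z>j,\,B>j)}\Big).$$
Factors with $g(j)=0$ equal one. By Bernoulli's inequality, every other factor is at least
$$1+\frac{(1-w_j)\,g(j)}{1-G(j)}\ \ge\ \Big(\frac{1-G(j-1)}{1-G(j)}\Big)^{1-w_j}.$$
Taking logarithms,
$$
\begin{aligned}
-\log(1-F^\#(k))&\le\int_0^{1-p}\frac{w(v)}{1-v}\,dv-\log(1-\bar w)\\
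&=\int_0^1\frac{w(v)}{\max(1-v,\,p)}\,dv+\big[-\log(1-\bar w)-\bar w\big].
\end{aligned}
$$

In the last integral, $w$ is nonincreasing and its weight is nondecreasing. Chebyshev's integral inequality bounds it by $F(k)(1-\log p)$. The bracket increases in $\bar w$, so it is at most $-\log(1-F(k))-F(k)$. Adding the two bounds gives
$$1-F^\#(k)\ge(1-F(k))\,p^{F(k)}.$$

For sharpness, fix $a,p\in(0,1)$ and take $K=k+1$. Give $B$ mass $(1-p)/(k-1)$ at each of $1,\dots,k-1$, and mass $p$ at $k$. Let $B_1=B$. Independently, let $B_2$ equal $1$ with probability $a$ and $K$ otherwise.

This market is affiliated and Gaussian, and $F(k)=a$. Since $Z\ge B$ always, the product-limit hazard at $j\le k$ is $a\,g(j)/(1-G(j-1))$. As $k\to\infty$,
$$1-F^\#(k)=(1-a)\prod_{j<k}\Big(1-\frac{a\,g(j)}{1-G(j-1)}\Big)\longrightarrow(1-a)\,p^{a}.$$
Letting $p\to0$ and then $a\to0$ makes the overstatement tend to one. □
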